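# Landmark multidimensional scaling and the cut locus

Claude

*Autonomous unpublished manuscript*

**Running title:** Landmark MDS and the cut locus.

**Abstract:** We ask how closely Landmark MDS, given the best possible $n$ landmarks, can reproduce classical MDS when the dissimilarities are geodesic distances on a $d$-dimensional manifold. The answer is governed by the cut locus. On every closed manifold the error can be made $O(n^{-1/2-3/(2d)})$, which improves on the $n^{-1/2}$ guaranteed by random landmarks. This exponent is sharp for an open set of metrics in every dimension. We find the exact order of the error on all spheres and projective spaces, where it depends on the codimension of the cut locus. On an open set of tori we obtain a faster rate by arranging the landmarks along curves.

**Keywords:** landmark selection, embedding, geodesic distance, cut locus, Nyström method

## 1 Introduction

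Classical multidimensional scaling (MDS) turns a matrix of distances into coordinates in $\mathbb R^k$. The Landmark MDS (LMDS) algorithm of de Silva and Tenenbaum [1] approximates it cheaply. It embeds $n$ landmark points, and then places every other point by an affine function of its squared distances to them. The motivating application is Isomap [2], where the distances are geodesic distances on a manifold.

For Euclidean or nearly Euclidean distances the approximation is well understood [1, 3]. Geodesic distances on a closed manifold are not of this kind, and Section 4.3 of [1] shows what can go wrong. On a circle with the arc-length metric, classical MDS returns a circle, while five evenly spaced landmarks return a less symmetric figure. The example raises a question which seems not to have been studied. How much of this error is unavoidable, however well the landmarks are placed?

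The source of the difficulty is the *cut locus*, the set where geodesics leaving a point stop being shortest paths. The squared distance to a landmark has a crease along the cut locus of that landmark, and the LMDS coordinates inherit these creases. Curvature alone does little harm: if there are no creases, the error can be made to decay faster than any power of $n$.

In this paper we show that on any closed $d$-manifold, well-placed landmarks achieve error $O(n^{-1/2-3/(2d)})$. On a sphere or projective space whose cut loci have codimension $c$, the optimal error has order exactly $n^{-1/2-(c+2)/(2d)}$. The lower bound applies to every method that is affine in the squared distances, so on these spaces the unmodified LMDS algorithm has the best rate in its class. The directions of the creases also matter. On tori one can line up the landmarks along curves which cross every crease transversally, and this raises the exponent.

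The best general guarantees we know from earlier work have order $n^{-1/2}$, by random sampling [4], and $n^{-1/d}$, by the stability theory of MDS [5–7]. Our constructions draw on stochastic quadrature [8] and on approximation by zonotopes [9]. Section 2 describes the landmarks and states the results. Section 3 works out two examples. The proofs are in Section 4, and related work is discussed in Section 5.

## 2 Placing the landmarks

Let $M$ be a compact connected smooth Riemannian manifold of dimension $d$, without boundary unless stated otherwise. Write $D$ for geodesic distance and $\kappa=-\frac12D^2$. The data are described by a probability measure $\mu$ with smooth positive density.

### 2.1 The error of a landmark set

For a probability measure $\nu$ on $M$, define

$$K_\nu f(x)=\int\kappa(x,y)f(y)\,d\nu(y),\qquad H_\nu f=f-\int f\,d\nu,\qquad B_\nu=H_\nu K_\nu H_\nu .$$

Let $\lambda_1(\nu)\ge\lambda_2(\nu)\ge\cdots$ be the positive eigenvalues of $B_\nu$ on $L^2(\nu)$, padded with zeros, and let $\varphi_i^\nu$ be corresponding orthonormal eigenfunctions. If $\lambda_k(\nu)>0$, set

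$$X_\nu=\big(\lambda_i(\nu)^{-1/2}K_\nu\varphi_i^\nu\big)_{i=1}^k:\ M\to\mathbb R^k. \tag{1}$$

Up to a translation, this formula describes both algorithms.

- For $\nu=\mu$ it is classical MDS. We abbreviate $\lambda_i=\lambda_i(\mu)$ and $\varphi_i=\varphi_i^\mu$. These eigenfunctions are Lipschitz, because
$$\lambda_i\varphi_i=K_\mu\varphi_i+\text{constant}. \tag{2}$$
- If $\nu$ gives equal weights to a list $S$ of $n$ landmarks, then $nB_\nu$ is the inner-product matrix of [1], and (1) is the triangulation formula of LMDS. We write $X_S$ for this map.

We assume throughout that $\lambda_k>\lambda_{k+1}$, so that $X_\mu$ is well defined up to a rigid motion. The quantities of interest are

$$E(S)=\min_{R\text{ rigid}}\|X_\mu-RX_S\|_{L^2(\mu)},\qquad e_n=\inf_{|S|\le n}E(S).$$

Bounds on $e_n$ are asserted for all sufficiently large $n$. Constants $C$ may depend on $M,\mu,k$ but never on $n$, and $\asymp$ means equality up to such constants.

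*Remark.* This models a data set much larger than its landmark set. For $N$ points drawn from $\mu$, classical MDS converges to $X_\mu$ as $N\to\infty$ [6], and any fixed list can be approximated by distinct data points. The lists we construct inherit the eigenvalue gap, so such an approximation changes $E(S)$ arbitrarily little.

### 2.2 Stratified landmarks

LMDS weights its landmarks equally, so we need equal-weight quadrature. A *rule of degree $p$* is a random list of $q$ points in $[0,1]^d$, for some fixed $q$, with two properties. The average over the list is an unbiased estimate of the integral of any continuous function. It is also exact, almost surely, for polynomials of degree at most $p$. For example, a uniform point and its reflection in the centre of the cube form a rule of degree 1.

**Lemma 1** *There are smooth maps $\psi_1,\dots,\psi_J:[0,1]^d\to M$ such that $\mu$ is the average of the images of Lebesgue measure under these maps.*

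**Lemma 2** *Rules of every degree exist in every dimension.*

Both lemmas are proved in Section 4.1. *Stratified landmarks of degree $p$* are chosen in three steps:

1. Divide each of the $J$ cubes into $m^d$ cells of side $h=1/m$.
2. Place an independent, rescaled copy of a rule of degree $p$ in each cell.
3. Map these points to $M$.

This gives $n=Jqm^d\asymp h^{-d}$ landmarks. For a given $p$ and $\mu$, the procedure makes no use of the metric or of $k$.

### 2.3 Rates of convergence

The first result needs no geometric hypothesis.

**Theorem 3** *On every closed manifold, $e_n\le Cn^{-1/2-3/(2d)}$. Stratified landmarks of degree 1 achieve this bound in root mean square.*

The next result shows that the exponent cannot be improved in general.

**Theorem 4** *Suppose that $M$ is one of the following:*

*(a) a round sphere, or a real, complex, quaternionic or octonionic projective space with its standard metric, with $c=d,1,2,4,8$ respectively;*

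*(b) $\mathbb{RP}^d$, $d\ge2$, with any metric in a certain $C^\infty$-neighbourhood of the standard one, with $c=1$.*

*Then, for every smooth positive density,*

$$e_n\asymp n^{-1/2-(c+2)/(2d)}.$$

*The lower bound holds for every map $M\to\mathbb R^k$ whose coordinates are affine functions of the squared distances to $n$ points.*

In each case $c$ is the codimension of the cut locus of a point. The last assertion covers weighted landmarks and Pivot MDS [10]. It also covers two suggestions in [1]: embedding in a higher dimension before applying PCA, and retaining negative eigenvalues as Minkowski coordinates. None of these can improve the optimal exponent.

Codimension is not the only relevant feature. Call a lattice $\Gamma\subset\mathbb R^d$ *simplicial* if the lattice points nearest to any point of $\mathbb R^d$ are affinely independent. The hexagonal lattice is an example, as is $A_d^*$ in any dimension.

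**Theorem 5** *Let $\Gamma$ be simplicial. For every metric on $\mathbb R^d/\Gamma$ in a certain $C^\infty$-neighbourhood of the flat one, and every smooth positive density,*

$$e_n\le Cn^{-\gamma_d},\qquad \gamma_d=\frac12\Big(1-\prod_{j=1}^d\frac{2j+1}{2j+2}\Big)^{-1}.$$

Thus $\gamma_2=4/3$ and $\gamma_3=32/29$. For $d\ge2$ the product exceeds $\prod_{j\le d}\frac{j+2}{j+3}=\frac3{d+3}$, so $\gamma_d$ exceeds the exponent of Theorem 3. For large $d$ we have $\gamma_d-\frac12\sim(\pi d)^{-1/2}$.

Finally, we record what happens when there is no cut locus.

**Proposition 6** *Suppose $M$ has a smooth boundary and $D^2$ is smooth on $M\times M$, as for a ball in hyperbolic space or a spherical cap smaller than a hemisphere. Then $e_n=O(n^{-a})$ for every $a$.*

For surfaces, these results and Proposition 7 below give the following numbers of landmarks for error $\varepsilon$.

| Surface | Landmarks |
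|---|---|
| any closed surface | $O(\varepsilon^{-4/5})$ |
| projective plane, nearly round | $\asymp\varepsilon^{-4/5}$ |
| torus, near the flat hexagonal one | $O(\varepsilon^{-3/4})$ |
| round sphere | $\asymp\varepsilon^{-2/3}$ |
| flat square torus, uniform data, $k=4$ | $\asymp\varepsilon^{-1/2}$ |

The corresponding guarantee for independent random landmarks is $O(\varepsilon^{-2})$.

## 3 Examples

### 3.1 Example: five landmarks on a circle

On $\mathbb R/2\pi\mathbb Z$ take $k=2$ and $\ell_j=2\pi j/5$. The landmark matrix is circulant, and its positive eigenvalues belong to the frequencies $\pm1$. Identifying $\mathbb R^2$ with $\mathbb C$, the output is a multiple of $z(x)=\sum_je^{i\ell_j}\kappa(x,\ell_j)$. Since $\partial_x^2\kappa(x,\ell)=-1+2\pi\delta_{\ell+\pi}$, we find

$$z''=2\pi\sum_je^{i\ell_j}\delta_{\ell_j+\pi}.$$

The figure in the counterexample of [1] is therefore a regular pentagon. Its corners are the images of the antipodes of the landmarks, that is, of their cut loci.

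### 3.2 Example: the square torus

In this example the dimension has no effect on the rate, and the optimal order is attained by landmarks lying on a single closed geodesic.

**Proposition 7** *For the flat torus $(\mathbb R/2\pi\mathbb Z)^d$ with uniform measure and $k=2d$, we have $e_n\asymp n^{-2}$.*

*Proof.* Up to an additive constant,

$$\kappa(x,y)=\sum_{a=1}^d\sum_{j\ne0}w_je^{ij(x_a-y_a)},\qquad w_j=(-1)^{j+1}/j^2.$$

So $X_\mu$ has coordinates $\sqrt2\cos x_a$ and $\sqrt2\sin x_a$. Fix distinct primes $z_1,\dots,z_d$. For a large prime $n$, take the landmarks $t(z_1,\dots,z_d)$ with $t\in(2\pi/n)\mathbb Z$. For $m\not\equiv0\pmod n$, the operator $K_\nu$ sends $e^{imt}$ to

$$\sum_a\ \sum_{j:\ jz_a\equiv m}w_je^{ijx_a}.$$

In particular $e^{imt}$ is an eigenvector of $B_\nu$, whose eigenvalue is the sum of these coefficients.

If $m=z_b$, one term is $e^{ix_b}$. In every other term $jz_a-z_b$ is a nonzero multiple of $n$, so the other terms total $O(n^{-2})$. The case $m=-z_b$ is conjugate.

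For any other $m$, each $a$ contributes one index with $|j|<n/2$. These indices have distinct absolute values, all at least 2, so the eigenvalue is at most $\pi^2/6-1+O(n^{-2})$. Hence the top $2d$ eigenvectors are those with $m=\pm z_b$, and $E(S)=O(n^{-2})$. Bertrand's postulate extends the bound on $e_n$ to all $n$.

Conversely, averaging any LMDS coordinate over $x_2,\dots,x_d$ gives an affine function of squared distances to at most $n$ points of the circle. Averaging does not increase the $L^2$ error, so the lower bound follows from Theorem 4 with $d=1$. □

## 4 Analysis

After proving the two lemmas of Section 2.2, we reduce the error of LMDS to a quadrature error. We then estimate that error in three ways: by convexity on a general manifold, by the known shape of the cut locus on spheres and projective spaces, and by integrating across the creases on tori. The lower bound is proved in Section 4.4.

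### 4.1 Cubes and rules

*Proof of Lemma 1.* Triangulate $M$ smoothly. Divide each simplex into $d+1$ pieces according to which barycentric coordinate is largest. The ratios of the other coordinates to the largest identify each piece with $[0,1]^d$.

Perturb the density of $\mu$ in the interiors of the pieces, to obtain a smooth positive probability measure $\mu'$ giving every piece rational mass. By Moser's theorem [11], some diffeomorphism of $M$ takes $\mu'$ to $\mu$. This remains true if $M$ has a boundary, since $\mu-\mu'$ is compactly supported in the interior. So it suffices to treat $\mu'$.

On each cube, change coordinates by the successive conditional distribution functions (the Knothe–Rosenblatt map). This is a diffeomorphism of the closed cube which makes the density constant. Finally, cut the cubes into slabs of a common mass $1/J$ and rescale each slab. □

*Proof of Lemma 2.* Products of independent rules are rules, so we may take $d=1$ and $p\ge1$. Put $v(t)=(t^r-\frac1{r+1})_{r=1}^p$, and let $\mathcal X_q$ be the compact set of lists with $\sum_jv(t_j)=0$.

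The mean empirical measures of random elements of $\mathcal X_q$ form a weak-* compact convex set. We must show that it contains Lebesgue measure for some $q$. By the separation theorem, it suffices to find one $q$ such that every continuous $f$ has average at least $\int f$ on some list in $\mathcal X_q$.

We may suppose that $f$ is not a polynomial of degree at most $p$, since that case only requires $\mathcal X_q\ne\emptyset$. Subtract a best $L^1$ approximation by such polynomials, and scale so that $\|f\|_1=1$. By duality there is a function $g$, orthogonal to these polynomials, with $|g|\le\frac12$ and $\int fg=\frac12$. For even $q$, draw independent points $t_1,\dots,t_q$, half with density $1$ and half with density $1+g$. Each $v(t_j)$ has mean zero, and the expected average of $f$ is $\int f+\frac14$.

We need a local limit theorem which is uniform in $g$. Let $\chi$ be the characteristic function of $v(t)$ for uniform $t$. Then $|\chi(\xi)|\le(1+|\xi|^2)^{-a}$ for some $a>0$. Near zero this follows from nondegeneracy of the covariance, near infinity from van der Corput's bound $C|\xi|^{-1/p}$, and in between from $|\chi|<1$.

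The characteristic function of $q^{-1/2}\sum_{i\ne j}v(t_i)$ is therefore bounded by $(1+|\xi|^2/q)^{-aq/4}$. This bound decreases with $q$ and is integrable for large $q$. Since the summands are bounded, Taylor's theorem shows that the same characteristic function is within $o(1)$ of that of the centred Gaussian with covariance $\int vv^{\mathrm T}(1+g/2)$, uniformly in $g$ and locally uniformly in $\xi$. These covariances are uniformly bounded and uniformly nondegenerate. By Fourier inversion, the density of $\sum_{i\ne j}v(t_i)$ on any fixed ball is a positive constant times $1+o(1)$, uniformly in $g$ and $j$.

It follows that conditioning on $|\sum_jv(t_j)|\le\varepsilon$, for any $\varepsilon\le1$, multiplies the density of each $t_j$ by $1+o(1)$. As $\|f\|_1=1$, the expected average of $f$ changes by $o(1)$. So for some $q$ depending only on $p$, there is a list with $|\sum_j v(t_j)|\le\varepsilon$ on which $f$ has average at least $\int f$. Let $\varepsilon\to0$ and use compactness. □

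### 4.2 From quadrature to embeddings

Put $\varphi_0=1$ and $\sigma=\nu-\mu$, and define

$$r_i(x)=\int\kappa(x,y)\varphi_i(y)\,d\sigma(y),\qquad \eta^2=\sum_{i=0}^k\int r_i^2\,d(\mu+\nu).$$

Note that $\eta$ measures the quadrature errors at the landmarks as well as on the data.

**Lemma 8** *There are $\delta,C>0$ with the following property. If $\mu$ and $\nu$ can be coupled so that paired points are within distance $\delta$, then $\lambda_k(\nu)>\lambda_{k+1}(\nu)$ and $\min_R\|X_\mu-RX_\nu\|_{L^2(\mu)}\le C\eta$.*

*Proof.* Pull back $B_\mu$ and $B_\nu$ to $L^2$ of the coupling. Their nonzero eigenvalues are unchanged, and their kernels differ by $O(\delta)$. So for small $\delta$, each $\lambda_i(\nu)$ is within $(\lambda_k-\lambda_{k+1})/3$ of $\lambda_i$. Also $\eta=O(\delta)$.

By (2) and Fubini's theorem, for $0\le i\le k$ and $1\le j\le k$,

$$\lambda_j\int\varphi_i\varphi_j\,d\sigma=\int\varphi_jr_i\,d\mu+\text{constant}\cdot\int\varphi_i\,d\sigma .$$

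Taking $i=0$ first, we see that all the integrals $\int\varphi_i\varphi_j\,d\sigma$ are $O(\eta)$.

Let $F,V:\mathbb R^k\to L^2(\nu)$ have columns $H_\nu\varphi_i$ and $\varphi_i^\nu$ respectively. Let $\Lambda,\Lambda'$ be diagonal with entries $\lambda_i$ and $\lambda_i(\nu)$. Then $F^*F=I+O(\eta)$, and uniformly on $M$

$$K_\nu H_\nu\varphi_i=K_\mu\varphi_i+r_i+O(\eta). \tag{3}$$

Applying $H_\nu$ and using (2) gives $B_\nu F=F\Lambda+O(\eta)$ in $L^2(\nu)$.

On the orthogonal complement of the range of $V$, each operator $\lambda_i-B_\nu$ with $i\le k$ is bounded below by $(\lambda_k-\lambda_{k+1})/2$. Writing $U=V^*F$, we conclude that

$$F=VU+O(\eta),\qquad U^{\mathrm T}U=I+O(\eta),\qquad \Lambda'U=U\Lambda+O(\eta).$$

Read entry by entry, the last equation gives $\Lambda'^{-1/2}U=U\Lambda^{-1/2}+O(\eta)$. The operator $K_\nu:L^2(\nu)\to C(M)$ is bounded independently of $\nu$. Treating $X_\nu$ as a row vector, we obtain

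$$X_\nu U=K_\nu V\Lambda'^{-1/2}U=K_\nu F\Lambda^{-1/2}+O(\eta)$$

uniformly on $M$. By (3), the right-hand side is within $O(\eta)$ of $X_\mu$ in $L^2(\mu)$. Finally, $U$ is within $O(\eta)$ of an orthogonal matrix. □

Stratified landmarks satisfy the hypothesis of Lemma 8 for small $h$, because $\mu$ and $\nu$ can be coupled cell by cell. For a function $f$ on $M$ and a cell $Q$, let $\omega_Q(f)$ be the uniform distance on $Q$, in cube coordinates, from $f$ to the polynomials of degree at most $p$. Write $f_{i,x}=\kappa(x,\cdot)\varphi_i$.

**Lemma 9** *For stratified landmarks of degree $p$ and small $h$,*

$$\mathbb E\,E(S)^2\le Ch^{2d}\sum_{i=0}^k\Big(\sum_Q\int\omega_Q(f_{i,x})^2\,d\mu(x)+\sup_{Q,x}\omega_Q(f_{i,x})^2\Big).$$

*Proof.* Let $\mu_Q$ and $\nu_Q$ be the contributions of $Q$ to the two measures. Then $r_i(x)=\sum_QZ_Q(x)$, where $Z_Q(x)=\int f_{i,x}\,d(\nu_Q-\mu_Q)$. For fixed $x$ these terms are independent, have mean zero, and satisfy $|Z_Q(x)|\le2h^d\omega_Q(f_{i,x})$. This bounds $\mathbb E\int r_i^2\,d\mu$.

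To integrate against $\nu_Q$, split off the single term $Z_Q$. The remaining sum is independent of $\nu_Q$, and $\mathbb E\nu_Q=\mu_Q$. Hence

$$\mathbb E\int r_i^2\,d\nu_Q\le2\,\mathbb E\int Z_Q^2\,d\nu_Q+2\sum_{Q'\ne Q}\int\mathbb EZ_{Q'}^2\,d\mu_Q .$$

Sum over $Q$ and apply Lemma 8. □

*Proof of Proposition 6.* The preceding lemmas allow a boundary. By (2) the $\varphi_i$ are smooth, so $\omega_Q(f_{i,x})\le Ch^{p+1}$. Lemma 9 gives $e_n\le Cn^{-1/2-(p+1)/d}$, and $p$ is arbitrary. □

### 4.3 An arbitrary closed manifold

A general cut locus can be very irregular. We avoid describing it, and use only the fact that all the creases of $\kappa$ bend in the same sense. In this section $p=1$.

**Lemma 10** *If $u$ is convex and $L$-Lipschitz on $[0,1]^d$, then $\sum_Q\omega_Q(u)^2\le C_dL^2h^{3-d}$.*

*Proof.* Extend $u$ to a convex $L$-Lipschitz function on $\mathbb R^d$. Let $t$ be the centre of $Q$, and let $b_j$ be $dh$ times the $j$-th coordinate vector. Then $Q$ lies in the convex hull of the points $t\pm b_j$. Subtracting a supporting affine function at $t$ leaves a nonnegative convex function, so

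$$\omega_Q(u)\le\sum_j\big(u(t+b_j)-2u(t)+u(t-b_j)\big).$$

Along a row of cells in direction $j$, the $j$-th summand telescopes to at most $2d$ first differences, each bounded by $Ldh$. There are $h^{1-d}$ such rows, so $\sum_Q\omega_Q(u)\le2d^3Lh^{2-d}$. Multiply this by the bound $\max_Q\omega_Q(u)\le\sqrt d\,Lh$. □

*Proof of Theorem 3.* We recall why $\kappa(x,\cdot)$ is uniformly semiconvex. Let $\rho_0$ be half the injectivity radius. Given $y_0$, choose $z$ on a shortest path from $x$ to $y_0$, at distance $\min(\rho_0,D(x,y_0))$ from $y_0$. The function

$$y\mapsto-\tfrac12\big(D(x,z)+D(z,y)\big)^2$$

touches $\kappa(x,\cdot)$ from below at $y_0$. It is smooth there, and its first two derivatives are bounded independently of $x$ and $y_0$. Consequently $\kappa(x,\psi_a(t))+C|t|^2$ is convex for a fixed $C$. Lemma 10 now gives, uniformly in $x$,

$$\sum_Q\omega_Q(\kappa(x,\cdot))^2\le Ch^{3-d}. \tag{4}$$

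Since $\omega_Q$ is a seminorm, (2) and the Cauchy–Schwarz inequality give $\omega_Q(\varphi_i)^2\le\lambda_i^{-2}\int\omega_Q(\kappa(x,\cdot))^2d\mu(x)$ for $i\ge1$. So (4) also holds for $\varphi_i$.

For bounded Lipschitz functions $f$ and $g$, expanding the product about the centre of $Q$ gives $\omega_Q(fg)\le C(\omega_Q(f)+\omega_Q(g)+h^2)$. Hence (4) holds for $f_{i,x}$, and clearly $\omega_Q(f_{i,x})\le Ch$. By Lemma 9,

$$\mathbb E\,E(S)^2\le Ch^{2d}(h^{3-d}+h^2)\le Ch^{d+3}\asymp n^{-1-3/d}.\qquad\square$$

### 4.4 Spheres and projective spaces

Put $s=(d+c+2)/2$, so that the rate in Theorem 4 is $n^{-s/d}$. Let $K$ be the integral operator with kernel $\kappa$ with respect to Riemannian volume, and let $H^t$ denote the Sobolev spaces of $M$.

For the spaces in (a), scaled to have diameter $\pi$, we use the following classical facts [12, 13]. Set $\alpha=d/2-1$ and $\beta=c/2-1$.

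- The cut locus of $x$ is the set of points at distance $\pi$. It is a smooth submanifold of codimension $c$, at distance $\pi-D(x,y)$ from $y$.
- For uniform $y$, the variable $z=\sin^2(D(x,y)/2)$ has density proportional to $z^\alpha(1-z)^\beta$.
- The Laplace eigenvalues are $j(j+\alpha+\beta+1)$, $j\ge0$. With normalised volume, a kernel $F(z)$ acts on the $j$-th eigenspace as multiplication by the mean of $F(z)Y_j(z)$, where
$$z^\alpha(1-z)^\beta Y_j(z)=\frac{\Gamma(\alpha+1)}{\Gamma(\alpha+j+1)}\frac{d^j}{dz^j}\big[z^{\alpha+j}(1-z)^{\beta+j}\big].$$

**Lemma 11** *In both cases of Theorem 4, $K:H^{t-s}\to H^t$ is bounded for every $t$. It has an inverse modulo smoothing operators which is bounded $H^t\to H^{t-s}$ for every $t$.*

*Proof.* (a) Let $F=\sum_{l\ge1}g_lz^l$ have nonnegative summable coefficients. Integrating by parts term by term, its $j$-th eigenvalue is a fixed positive multiple of

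$$\frac{(-1)^j}{\Gamma(\alpha+j+1)}\int_0^1F^{(j)}(z)\,z^{\alpha+j}(1-z)^{\beta+j}\,dz. \tag{5}$$

The absolute value of (5) is a linear function of the $g_l$ with nonnegative coefficients. For $D^2=4\arcsin^2\sqrt z$ we have

$$g_l=\frac{2\cdot4^l}{l^2\binom{2l}l}\asymp l^{-3/2}.$$

The coefficients of $1-\sqrt{1-z}$ have the same order, so these two kernels have comparable eigenvalues. For $j\ge1$ the $j$-th derivative of the second is $\Gamma(j-\frac12)(1-z)^{1/2-j}/(2\sqrt\pi)$. Then (5) is a beta integral, with absolute value a constant times

$$\frac{\Gamma(j-\frac12)}{\Gamma(j+\alpha+\beta+\frac52)}\asymp j^{-s}.$$

The eigenvalue for $j=0$ is also nonzero. Thus $K:H^{t-s}\to H^t$ is an isomorphism.

(b) Lift the metric to $S^d$, with distance $\tilde D$, and put $A_\pm=\tilde D(x,\pm y)^2$. For metrics close to the unit round metric, $\tilde D^2$ is smooth where $\tilde D<3\pi/4$, and it depends continuously on the metric in $C^\infty$. So $\kappa$ is smooth away from the hypersurface $Z=\{A_+=A_-\}$ in $\mathbb{RP}^d\times\mathbb{RP}^d$, and near $Z$

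$$\kappa=-\tfrac14(A_++A_-)+\tfrac14|A_+-A_-|.$$

The Fourier transform of $|t|$ is $-2/\tau^2$ away from zero. Hence $K$ is a Fourier integral operator associated with the conormal bundle of $Z$. It has nonvanishing principal symbol and order $-2-(d-1)/2=-s$.

For the round metric $Z=\{x\cdot y=0\}$, and its nonzero conormal vectors are $(x,\tau y;\,y,\tau x)$. Both projections of this set to $T^*\mathbb{RP}^d\setminus0$ are diffeomorphisms. By homogeneity and compactness, this remains true for nearby metrics. So $K$ is an elliptic operator of order $-s$ associated with a homogeneous canonical diffeomorphism. Such an operator is bounded $H^{t-s}\to H^t$ and has a parametrix of order $s$ of the same type [14, §25.3]. □

By (2) and repeated use of Lemma 11, the functions $\varphi_i$ are smooth.

*Proof of Theorem 4: upper bound.* Case (b) follows from Theorem 3. In case (a), use stratified landmarks of degree $p>c/2$.

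Near a smooth submanifold, the distance $\rho$ to it has derivatives of order $l\ge1$ bounded by $C\rho^{1-l}$. Fix a point $y_Q$ in the image of a cell $Q$, and put $\rho=\pi-D(x,y_Q)$. We use Taylor's theorem when $\rho$ exceeds a large multiple of $h$, and the Lipschitz bound otherwise. This gives

$$\omega_Q(f_{i,x})\le C\min(h,\ h^{p+1}\rho^{-p}),$$

uniformly in $x$ because $M$ is homogeneous. When $x$ has law $\mu$, the density of $\rho$ is at most $C\rho^{c-1}$. Since $2p>c$, we get $\int\omega_Q(f_{i,x})^2d\mu\le Ch^{c+2}$. As $c\le d$, Lemma 9 yields

$$\mathbb E\,E(S)^2\le Ch^{2d}(h^{c+2-d}+h^2)\le Ch^{2s}.\qquad\square$$

*Proof of Theorem 4: lower bound.* By Lemma 11 there is an operator $G_0$ with $G_0K=I-W$, where $W$ is smoothing. Write $W=W_1+W_2$, where both terms are smoothing, $W_1$ has finite rank, and $W_2$ has norm less than 1 on $H^{-s}$. Then $G=(I-W_2)^{-1}G_0$ is bounded $L^2\to H^{-s}$ and preserves smoothness. Moreover $GK=I-\Pi$, where $\Pi$ has finite rank and its range consists of smooth functions.

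Let $\phi$ be the first coordinate of $X_\mu$, which is smooth and nonconstant. An affine function of the squared distances to $n$ points has the form $b+K\tau$, where $b$ is a constant and $\tau$ is a signed measure on those points. Note that $\tau\in H^{-s}$, since $s>d/2$. Put $\varepsilon=\|\phi-b-K\tau\|_{L^2}$. Applying $G$ gives

$$\|w-\tau\|_{H^{-s}}\le C\varepsilon,\qquad w=G\phi-bG1+\Pi\tau. \tag{6}$$

The function $w$ lies in a fixed finite-dimensional space of smooth functions, so its Lipschitz constant is at most $C\|w\|_\infty$. Therefore $w$ has constant sign, and $|w|\ge\frac12\|w\|_\infty$, on a cube of fixed size in some chart of a fixed finite atlas.

We now use Bakhvalov's test function [15]. Divide this cube into $m^d$ subcubes, with $2n\le m^d\le Cn$. At least half of them contain no atom of $\tau$ in their interiors. Let $f$ be the sum of rescaled copies of a fixed nonnegative bump of height 1, one inside each of these subcubes. Then

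$$\int f\,d\tau=0,\qquad\Big|\int fw\Big|\ge C^{-1}\|w\|_\infty,\qquad\|f\|_{H^s}\le Cm^s.$$

The last bound follows by interpolation between integer orders. Pairing (6) with $f$ gives $\|w\|_\infty\le Cn^{s/d}\varepsilon$. By (6) again, $\|\tau\|_{H^{-s}}\le Cn^{s/d}\varepsilon$. Hence

$$\|\phi-b\|_{L^2}\le\varepsilon+\|K\tau\|_{L^2}\le Cn^{s/d}\varepsilon.$$

The left-hand side is bounded away from zero because $\phi$ is nonconstant. So $\varepsilon\ge C^{-1}n^{-s/d}$. □

### 4.5 Tori

On projective space, creases pass through each point in every direction. On a nearly flat torus they avoid most directions. We can then integrate across them one variable at a time, gaining a derivative at each step, so that later variables need fewer nodes.

We begin by choosing coordinates. Call a nonempty subset of $\Gamma$ a *tie* if its members are all nearest lattice points to some one point of $\mathbb R^d$. There are finitely many ties up to translation, and each is affinely independent. Choose a basis $b_1,\dots,b_d$ of $\Gamma$ such that the matrix $((\gamma_a-\gamma_0)\cdot b_l)_{1\le a,l\le r}$ is invertible for every tie $\{\gamma_0,\dots,\gamma_r\}$. This is an open dense condition on the flag generated by the basis. It can be met because rational flags are dense and each is generated by a lattice basis. Let $y_1,\dots,y_d$ be the corresponding coordinates.

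Lift the perturbed metric to $\mathbb R^d$, with distance $\tilde D$. Then $\kappa=\max_{\gamma\in\Gamma}A_\gamma$, where $A_\gamma(x,y)=-\frac12\tilde D(x+\gamma,y)^2$. Only pairs at bounded distance matter, and on these $A_\gamma$ is smooth and $C^1$-close to its flat value. In the flat case $\nabla_y(A_\gamma-A_{\gamma'})=\gamma-\gamma'$. By compactness, for metrics close enough to flat the maximisers at each $(x,y)$ form a tie, and the following holds.

(∗) *For any $r+1$ maximisers $\gamma_0,\dots,\gamma_r$, the functions $A_{\gamma_a}-A_{\gamma_0}$, $1\le a\le r$, have invertible Jacobian with respect to $y_1,\dots,y_r$.*

It follows that the $\varphi_i$ are smooth. Indeed, the differences in (∗) extend locally to coordinates in $y$ which depend smoothly on $x$. In these coordinates the regions where each $A_\gamma$ is maximal do not depend on $x$. Using a partition of unity, we see that $\nabla K_\mu\varphi=\int\nabla_x\kappa(\cdot,y)\varphi(y)\,d\mu(y)$ is $C^l$ whenever $\varphi$ is $C^l$. Now apply (2) repeatedly.

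The Knothe–Rosenblatt map is a diffeomorphism $y=\psi(t)$ of the torus which takes Lebesgue measure to $\mu$, with $y_l$ depending only on $t_l,\dots,t_d$. It is triangular, so (∗) also holds in the coordinates $t$. Fix $i$ and $x$, and put

$$f=f_{i,x}\circ\psi,\qquad f_j(t_j,\dots,t_d)=\int f\,dt_1\cdots dt_{j-1}.$$

**Lemma 12** *As a function of $t_j$, the derivative $\partial^{j+1}f_j/\partial t_j^{j+1}$ is a measure of total variation at most $C$, uniformly in $x$ and $t_{j+1},\dots,t_d$.*

*Proof.* We must bound $\int f\,\theta^{(j+1)}(t_j)\,dt_1\cdots dt_j$ by $C\|\theta\|_\infty$ for smooth periodic $\theta$. By a finite partition of unity in $(x,t)$, we may assume that $f=a\max_{\gamma\in I_0}A_\gamma$. Here $a$ is smooth and supported in a small neighbourhood of a point whose set of maximisers is $I_0$. By (∗), for each $I\subset I_0$ of size $r+1$, equality of the $A_\gamma$ with $\gamma\in I$ determines $t_1,\dots,t_r$ in this neighbourhood as smooth functions of $x,t_{r+1},\dots,t_d$.

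Work in the slice where $x,t_{j+1},\dots,t_d$ are fixed, and let $\Sigma_I$ be the set where all $A_\gamma$ with $\gamma\in I$ are maximal. In almost every slice, $\Sigma_I$ is empty whenever $|I|\ge j+2$. By continuity of $f$ it is enough to treat these slices. In them, (∗) shows that $\Sigma_I$ is a manifold with corners, with coordinates $t_{r+1},\dots,t_j$ and boundary faces $\Sigma_{I\cup\{\gamma\}}$.

Say that an integral has *type $(r,l)$* if it has the form

$$\int_{\Sigma_I}a'\,\theta^{(l)}(t_j)\,dt_{r+1}\cdots dt_j,\qquad|I|=r+1,$$

where $a'$ is a smooth function of $(x,t)$ supported in our neighbourhood and independent of $\theta$. For $r=j$ this means evaluation at one point at most.

Suppose $r<j$ and $l\ge1$. Integration by parts in $t_j$ turns an integral of type $(r,l)$ into one of type $(r,l-1)$ and boundary terms of type $(r+1,l-1)$. To see that the boundary terms have this form, note that each face lies in a smooth graph $t_{r+1}=g$. It contributes the factor $\pm\partial g/\partial t_j$ if $r+1<j$, and $\pm1$ if $r+1=j$. The sign is constant by (∗).

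Since $f$ is Lipschitz, the first integration by parts of the original integral has no boundary terms, and gives a sum of integrals of type $(0,j)$. All later terms satisfy $r+l\le j$, so we can continue until $l=0$. This leaves a bounded number of terms, each at most $C\|\theta\|_\infty$. □

*Proof of Theorem 5.* Fix a one-dimensional rule of degree $d$, with $q$ points. An *$m$-fold rule* places a copy of it in each of $m$ equal subintervals of $[0,1]$. Choose values of $t_d$ by an $m_d$-fold rule. For each of these, choose values of $t_{d-1}$ by an independent $m_{d-1}$-fold rule. Continue down to $t_1$, and apply $\psi$.

Level $j$ of this tree contains $n_j=\prod_{l>j}qm_l$ rules, and there are $n_0$ landmarks. Each box of the $m_1\times\dots\times m_d$ grid receives $q^d$ of them, so Lemma 8 applies when all the $m_j$ are large.

For a rule $v$ at level $j$, let $Z_v$ be its error in integrating $f_j$ over $t_j$, at the values of $t_{j+1},\dots,t_d$ chosen by its ancestors. Telescoping over the levels gives

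$$r_i(x)=\sum_{j=1}^d\frac1{n_j}\sum_{v\text{ at level }j}Z_v.$$

On each subinterval, the distance from $f_j$ to the polynomials of degree $j$ is at most $m_j^{-j}$ times the total variation there of the measure in Lemma 12. So $|Z_v|\le Cm_j^{-j-1}$ for every outcome and every $x$.

For fixed $x$, the variable $Z_v$ depends only on $v$ and its ancestors, and has mean zero given all rules other than $v$. Hence the $Z_v$ are orthogonal. If instead $x$ is the landmark at a specified leaf of the tree, then $x$ depends on just one rule at each level. We bound those $d$ terms directly, and the others remain orthogonal. Together these cases give

$$\mathbb E\,\eta^2\le C\sum_{j=1}^dm_j^{-2j-2}/n_j. \tag{7}$$

Put $P_j=\prod_{l=j}^d\frac{2l+1}{2l+2}$ and $P_{d+1}=1$, so that $P_{j+1}-P_j=P_{j+1}/(2j+2)$. For large $T$ take $m_j=\lceil T^{P_{j+1}-P_j}\rceil$. Then $n_j\asymp T^{1-P_{j+1}}$, and each term of (7) is $O(T^{-1})$. We have obtained error $O(T^{-1/2})$ with $n_0\asymp T^{1-P_1}$ landmarks, which is the stated rate. □

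## 5 Discussion

We indicate how these results relate to earlier work, and what they leave unsettled.

### 5.1 MDS on metric measure spaces

The limiting embedding $X_\mu$ was developed by Adams, Blumstein and Kassab [5], by Kroshnin, Stepanov and Trevisan [6], and by Lim and Mémoli [7]. The stability estimates in [6, 7] use transport distances, and the transport distance from $\mu$ to an $n$-point measure has order at least $n^{-1/d}$.

These papers compute the spectrum for circles, spheres and product tori, and Ma and Stepanov [16] treat further symmetric spaces, including real projective spaces. Lemma 11(a) overlaps with those calculations and is included to give one argument for all cases. It is also observed in [6] that the eigenvalues decay rapidly when the kernel is smooth. Our subject is the different problem of approximating a fixed number of coordinates by triangulation from equally weighted landmarks.

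### 5.2 The Nyström method and quadrature

LMDS is a Nyström method [17], and the principle behind Lemma 8, that quadrature error controls eigenfunction error, is classical [18]. For independent samples, spectral approximation bounds of order $n^{-1/2}$ are given in [4].

Stratifying an unbiased rule that is exact on polynomials is Haber's idea, and [8] constructs equal-weight rules up to degree 3. Higher-order methods with unequal weights are described in [19]. Lemma 2 may be viewed as an unbiased version, for the cube, of the Seymour–Zaslavsky theorem on averaging sets [20]. The test function in Section 4.4 is the standard one for quadrature in Sobolev spaces [15, 21].

### 5.3 Zonotopes

The exponent $\frac12+\frac3{2d}$ also appears in the approximation of zonoids in $\mathbb R^{d+1}$ by sums of $n$ segments, where the kernel is $|x\cdot y|$. The combination of local moment matching and independence was used there by Bourgain and Lindenstrauss [9], and the bounds were refined by Matoušek [22]. That kernel has the same kind of crease as $\kappa$ on $\mathbb{RP}^d$. Theorem 3 shows that no cut locus, however irregular, forces a worse exponent.

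### 5.4 Limitations

We have not determined the order of $e_n$ for every metric, and we do not know whether $\gamma_d$ is sharp for any torus with $d\ge2$. Our constants depend on the manifold, the density and the eigenvalue gap. The constructions use a parametrisation of $\mu$, and Lemma 2 is an existence proof. They show what a good landmark set can achieve, but selecting one quickly from distances alone remains an open problem.

## Conclusion

The pentagon produced by five landmarks on a circle is the simplest case of a general effect: LMDS builds its coordinates from functions which are creased along cut loci. Careful placement makes the resulting errors cancel well enough to improve on the random-sampling guarantee on every closed manifold. On spheres and projective spaces the codimension of the cut locus fixes the best possible rate, and LMDS in its original form attains it.

## References

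[1] V. de Silva and J. B. Tenenbaum, "Sparse multidimensional scaling using landmark points," technical report, Stanford University, 2004.

[2] J. B. Tenenbaum, V. de Silva, and J. C. Langford, "A global geometric framework for nonlinear dimensionality reduction," *Science*, vol. 290, pp. 2319–2323, 2000.

[3] E. Arias-Castro, A. Javanmard, and B. Pelletier, "Perturbation bounds for Procrustes, classical scaling, and trilateration, with applications to manifold learning," *Journal of Machine Learning Research*, vol. 21, 2020.

[4] L. Rosasco, M. Belkin, and E. De Vito, "On learning with integral operators," *Journal of Machine Learning Research*, vol. 11, pp. 905–934, 2010.

[5] H. Adams, M. Blumstein, and L. Kassab, "Multidimensional scaling on metric measure spaces," arXiv:1907.01379, 2019.

[6] A. Kroshnin, E. Stepanov, and D. Trevisan, "Infinite multidimensional scaling for metric measure spaces," arXiv:2201.05885, 2022.

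[7] S. Lim and F. Mémoli, "Classical multidimensional scaling on metric measure spaces," arXiv:2201.09385, 2022.

[8] S. Haber, "Stochastic quadrature formulas," *Mathematics of Computation*, vol. 23, pp. 751–764, 1969.

[9] J. Bourgain and J. Lindenstrauss, "Distribution of points on spheres and approximation by zonotopes," *Israel Journal of Mathematics*, vol. 64, pp. 25–31, 1988.

[10] U. Brandes and C. Pich, "Eigensolver methods for progressive multidimensional scaling of large data," in *Graph Drawing 2006*. Springer, 2007, pp. 42–53.

[11] J. Moser, "On the volume elements on a manifold," *Transactions of the American Mathematical Society*, vol. 120, pp. 286–294, 1965.

[12] A. L. Besse, *Manifolds All of Whose Geodesics Are Closed*. Berlin: Springer, 1978.

[13] R. Gangolli, "Positive definite kernels on homogeneous spaces and certain stochastic processes related to Lévy's Brownian motion of several parameters," *Annales de l'Institut Henri Poincaré B*, vol. 3, pp. 121–226, 1967.

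[14] L. Hörmander, *The Analysis of Linear Partial Differential Operators IV*. Berlin: Springer, 1985.

[15] N. S. Bakhvalov, "Approximate computation of multiple integrals," *Vestnik Moskov. Univ. Ser. Mat. Meh. Astr. Fiz. Him.*, no. 4, pp. 3–18, 1959.

[16] T. Ma and E. Stepanov, "On eigenvalues and eigenfunctions of the operators defining multidimensional scaling on some symmetric spaces," arXiv:2401.11571, 2024.

[17] Y. Bengio, J. Paiement, P. Vincent, O. Delalleau, N. Le Roux, and M. Ouimet, "Out-of-sample extensions for LLE, Isomap, MDS, eigenmaps, and spectral clustering," in *Advances in Neural Information Processing Systems 16*. MIT Press, 2004.

[18] J. E. Osborn, "Spectral approximation for compact operators," *Mathematics of Computation*, vol. 29, pp. 712–725, 1975.

[19] N. Chopin and M. Gerber, "Higher-order Monte Carlo through cubic stratification," arXiv:2210.01554, 2022.

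[20] P. D. Seymour and T. Zaslavsky, "Averaging sets: A generalization of mean values and spherical designs," *Advances in Mathematics*, vol. 52, pp. 213–240, 1984.

[21] L. Brandolini, C. Choirat, L. Colzani, G. Gigante, R. Seri, and G. Travaglini, "Quadrature rules and distribution of points on manifolds," *Annali della Scuola Normale Superiore di Pisa*, vol. 13, pp. 889–923, 2014.

[22] J. Matoušek, "Improved upper bounds for approximation by zonotopes," *Acta Mathematica*, vol. 177, pp. 55–73, 1996.
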